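\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\scprd}[1]{\langle #1 \rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition} \newtheorem{ex}[thm]{Example}

\title{Asymptotic stability and energy cascades in ageing collocated systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

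\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
We study collocated systems with strictly damping feedback whose energy operator decreases in time. Assuming a compact resolvent and a strongly stable limit system, we determine which monotone bounds on the speed of the decrease and on the eigenvalues of the total decrease, taken to be compact, force all solutions to tend to zero. If the limit system is not exponentially stable, this happens precisely when the speed bound is integrable or the eigenvalue bound is summable. Otherwise almost all of the energy can be moved to ever higher frequencies and is never dissipated. For every compact control operator, we also produce such a cascade in a vibrating string with smooth, nearly constant coefficients that are monotone in time.}
\end{abstract}

\section{Introduction}

This paper is about the long-time behavior of non-autonomous collocated systems
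\begin{equation} \label{eq:system}
\begin{gathered}
\dot{x}(t) = A_0M(t)x(t) - Bg(y(t)) + Bu(t)\\
y(t) = B^*M(t)x(t).
\end{gathered}
\end{equation}
Here $A_0$ generates a contraction semigroup on a Hilbert space $X$, the control operator $B$ is bounded, $g$ is a strictly damping nonlinearity and $u$ is a disturbance. The energy at time $t$ is $\frac12\scprd{M(t)x,x}$, and the uniformly positive operators $M(t)$ decrease to a limit $M_\infty$. We call such an $M$ an \emph{ageing law}, having in mind a structure that loses stiffness or gains mass. Schmid~\cite{Sc19} proved that~\eqref{eq:system} is well-posed and uniformly globally stable.
\smallskip

We ask whether the system also comes to rest. Suppose that $A_0$ has compact resolvent and that the linear limit system
\begin{align} \label{eq:limit}
\dot{x} = AM_\infty x, \qquad A := A_0 - BB^*,
\end{align}
is strongly stable. Do all solutions of~\eqref{eq:system} with square integrable $u$ tend to $0$? One might expect so, because ageing can only remove energy. Indeed, the solutions always tend to $0$ weakly. For convergence in norm we obtain the following answer (Theorem~\ref{thm:main}). Let $(\kappa_j)$ be a positive decreasing null sequence and $h$ a positive decreasing function. Consider all ageing laws for which $\norm{\dot M(t)} \le h(t)$ and $M(0)-M_\infty$ is compact with $j$th eigenvalue at most $\kappa_j$. All solutions tend to $0$ for all these laws if and only if
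\begin{align*}
\sum_j \kappa_j < \infty \qquad \text{or} \qquad \int_0^\infty h(t) \d t < \infty
\end{align*}
or there is a constant $C$ such that, in the complexification of $X$,
\begin{align} \label{eq:R}
\norm{\phi}^2 \le C \bigg( \frac{\norm{(A-i\omega M_\infty^{-1})\phi}^2}{1+\omega^2} - \Re\scprd{A\phi,\phi} \bigg) \qquad (\omega \in \R,\ \phi \in D(A)).
\end{align}
The estimate~\eqref{eq:R} implies that~\eqref{eq:limit} is exponentially stable. So every system of our class whose limit is strongly but not exponentially stable can be kept from coming to rest by an ageing law whose total change is as small as we like in Hilbert--Schmidt norm. No trace class change can do this. The solutions we construct keep an arbitrarily large fraction of their energy forever.
\smallskip

The ageing laws in this general construction need not be multiplication operators. Our second result (Theorem~\ref{thm:string}) shows that the effect also arises from ordinary material coefficients. For a clamped-free string, any compact $B$ and any non-integrable $h$, we obtain it with a smooth increasing density and a smooth decreasing Young modulus that converge to constants in $C^1$. In both constructions we bound $\dot M$, but not higher time derivatives.
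\smallskip

The well-posedness theory for generators of the form $A_0M(t)$ was developed in~\cite{ScWe10}, \cite{JaLa19}, \cite{Sc19}. The decay results closest to ours that we know of concern
\begin{itemize}
\item either autonomous collocated systems, where weak stability or an invariance principle is combined with compactness of orbits (see~\cite{Be78}, \cite{Sl89}, \cite{CuZw16} and, with disturbances, \cite{Sc19b})
\item or non-autonomous systems whose autonomous counterpart is exponentially stable (see~\cite{AuLa18} and~\cite{Ni22}).
\end{itemize}
In particular, Augner and Laasri~\cite[Theorem~3.5]{AuLa18} prove exponential stability for contractive first-order port-Hamiltonian systems with strict dissipation at one end and smooth energy densities with bounded first derivatives. The coefficients of our string have these properties, so a boundary damper would stabilize it exponentially. Robustness of strong stability under time-independent additive perturbations is studied in~\cite{Pa13}. Transfer to high frequencies by small time-dependent perturbations is known for Schr\"odinger equations~\cite{FaRa20}, and oscillating propagation speeds are known to amplify waves~\cite{GhGo24}. In those examples the perturbation supplies energy. Here the energy of every undisturbed solution is non-increasing, so each transfer has to be nearly lossless, and it has to succeed in the presence of damping.
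\smallskip

Several ideas are borrowed. The sufficiency proofs adapt Kato's use of resolvents of bounded variation~\cite{Ka53} and the Plancherel argument of Burq and Zworski~\cite{BuZw04}. The estimate~\eqref{eq:R} is a Hautus-type condition with frequency-dependent weights, compare~\cite{CPSST}. The transfer in Lemma~\ref{lm:transfer} is modeled on state transfer in cascaded quantum systems~\cite{CZKM97}, and the trace of $M(0)-M_\infty$ plays the role that optical depth has in photon storage~\cite{Go07}. For the string we combine impedance-matched modulation, as in~\cite{LuWe06}, with the compression of chirped pulses~\cite{KPDA60}.
\smallskip

Section~\ref{sect:prelim} fixes the setting and reduces non-decay to the construction of approximate trajectories. Section~\ref{sect:general} treats general ageing laws and Section~\ref{sect:string} treats the string. Section~\ref{sect:appl} contains examples, among them the Euler--Bernoulli beam from~\cite{Sc19}.
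\smallskip

We write $\R^+_0 := [0,\infty)$, and ``increasing'' and ``decreasing'' are meant in the non-strict sense. Spectral notions refer to complexifications. The eigenvalues of a compact operator $K \ge 0$, in decreasing order and with multiplicity, are denoted by $s_j(K)$.

\section{Some preliminaries} \label{sect:prelim}

\subsection{Setting and solution concepts}

The following assumptions are in force throughout.

\begin{cond} \label{cond:basic}
$X$ and $U$ are real Hilbert spaces and
\begin{itemize}
\item[(i)] $A_0$ generates a contraction semigroup on $X$ and has compact resolvent
\item[(ii)] $B \in L(U,X)$
\item[(iii)] $g: U \to U$ is Lipschitz on bounded sets and $\scprd{y,g(y)} \ge \varsigma\norm{y}^2$ for some $\varsigma > 0$ and all $y$.
\end{itemize}
\end{cond}

Then $g(0) = 0$, and $A := A_0-BB^*$ is again a contraction generator with compact resolvent. We put
\begin{align*}
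q(\phi) := -\Re\scprd{A\phi,\phi} \ge \norm{B^*\phi}^2 \qquad (\phi \in D(A)).
\end{align*}
An \emph{ageing law} is a twice strongly continuously differentiable family of symmetric operators $M(t) \in L(X)$, $t \in \R^+_0$, with $\dot M(t) \le 0$ and $M(t) \ge \underline{m}$ for some $\underline{m} > 0$. Its strong limit is denoted by $M_\infty$, and $\norm{x}_t^2 := \scprd{M(t)x,x}$. These norms are equivalent to $\norm{\cdot}$ uniformly in $t$. Every $C^1$ function $z$ with $M(t)z(t) \in D(A_0)$ satisfies
\begin{align} \label{eq:energy}
\frac12\frac{\d}{\d t}\norm{z}_t^2 \le \scprd{\dot z - AMz, Mz} - q(Mz) \le \scprd{\dot z - A_0Mz, Mz}.
\end{align}

We use two results from~\cite{Sc19}, valid for every ageing law. First, by Corollary~5.1 there and its proof, \eqref{eq:system} has a unique global classical solution $x(\cdot,x_0,u)$ for data in the dense set $D(A_0M(0)) \times C_c^2(\R^+_0,U)$. The solution map extends continuously to a map $X \times L^2_{\mathrm{loc}}(\R^+_0,U) \to C(\R^+_0,X)$, and the resulting generalized solutions obey
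\begin{align} \label{eq:passive}
\norm{x(t)}_t^2 + \varsigma\int_s^t \norm{y}^2 \le \norm{x(s)}_s^2 + \frac{1}{\varsigma}\int_s^t\norm{u}^2 \qquad (s \le t).
\end{align}
Second, by Lemmas~2.2 and~2.3 there, the equation $\dot z = AM(t)z$ has an evolution system $\mathcal{T}$, and $\mathcal{T}(\cdot,s)\xi$ is a classical solution for $\xi \in D(AM(s))$. By~\eqref{eq:energy}, $\norm{\mathcal{T}(t,s)\xi}_t \le \norm{\xi}_s$.

\subsection{Stability and approximate trajectories}

We call~\eqref{eq:system} \emph{asymptotically stable} if $x(t,x_0,u) \to 0$ for all $x_0 \in X$ and $u \in L^2(\R^+_0,U)$. We say that it \emph{retains energy up to} $\eps \in (0,1)$ if there is a non-empty open set of $x_0 \in X \setminus \{0\}$ with
\begin{align} \label{eq:retain}
\norm{x(t,x_0,0)}_t^2 \ge (1-\eps)\norm{x_0}_0^2 \qquad (t \in \R^+_0).
\end{align}
If this holds and $g$ is linear, then the $x_0$ with $x(t,x_0,0) \to 0$ form a proper closed subspace, so that decay fails on an open dense set.

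Let $M$ be given on $[s,s']$ and let $p,p' \in X$. We say that $M$ \emph{carries $p$ to $p'$ with defect at most $\eta$} if there is a piecewise $C^1$ function $z: [s,s'] \to X$, with $Mz$ piecewise continuous into $D(A_0)$, such that
\begin{align*}
\int_s^{s'}\norm{\dot z - A_0Mz} \d t + \norm{B^*Mz}_{L^2(s,s')} + \sum_{t \in [s,s']}\norm{z(t+)-z(t-)} \le \eta,
\end{align*}
where $z(s-) := p$ and $z(s'+) := p'$. Defects are subadditive under concatenation, and moving an end point by a distance $\delta$ adds at most $\delta$ to the defect.

\begin{lm} \label{lm:shadow}
For every $\eps \in (0,1)$ there is an $\eta \in (0,\eps/4]$, depending only on $\eps$, $g$ and $\norm{B}$, with the following property. Let $M$ be an ageing law with $\norm{M(t)-I} \le \eta$ for all $t$, let $0 = t_0 < t_1 < \dotsb \to \infty$ and let $1-\eta \le \norm{p_n} \le 1$. If $M$ carries $p_n$ to $p_{n+1}$ on $[t_n,t_{n+1}]$ with defect at most $\eta_n := 2^{-n-1}\eta$ for all $n \ge 0$, then~\eqref{eq:system} retains energy up to $\eps$.
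\end{lm}

\begin{proof}
We prove~\eqref{eq:retain} for $\norm{x_0-p_0} < \eta$. By continuity we may assume that $x := x(\cdot,x_0,0)$ is classical. By~\eqref{eq:passive}, $\norm{y} \le 2\norm{B}$, so $\norm{g(y)} \le \ell\norm{y}$ with $\ell$ depending only on $g$ and $\norm{B}$. Let $z$ be the concatenation of the approximate trajectories, $r := \dot z - A_0Mz$ and $y_z := B^*Mz$. Away from the break points of $z$, \eqref{eq:energy} gives
\begin{align*}
\frac12\frac{\d}{\d t}\norm{x-z}_t^2 \le -\scprd{g(y),y-y_z} + 2\norm{x-z}_t\norm{r} \le \frac{\ell^2}{4\varsigma}\norm{y_z}^2 + 2\norm{x-z}_t\norm{r}.
\end{align*}
Hence $\big(\eta^2 + \norm{x-z}_t^2 + \frac{\ell^2}{2\varsigma}\int_t^\infty\norm{y_z}^2\big)^{1/2}$ has derivative at most $2\norm{r}$, and its jumps are at most twice those of $z$. As $\sum\eta_n = \eta$, we get $\norm{x(t_n)-p_n} \le C\eta$ for all $n$, where $C$ depends only on $\ell$ and $\varsigma$. For small $\eta$ this yields~\eqref{eq:retain} at the times $t_n$. It then holds at all times because the energy decreases.
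\end{proof}

\section{Systems with general ageing laws} \label{sect:general}

In this section the limit $M_\infty$ is prescribed, subject to the following assumption.

\begin{cond} \label{cond:limit}
$M_\infty \in L(X)$ is symmetric and uniformly positive, and $AM_\infty$ has no eigenvalue on $i\R$.
\end{cond}

In all proofs of this section we assume $M_\infty = I$. This is achieved by replacing $x$, $A_0$, $B$, $M(t)$ with
\begin{align*}
M_\infty^{1/2}x, \qquad M_\infty^{1/2}A_0M_\infty^{1/2}, \qquad M_\infty^{1/2}B, \qquad M_\infty^{-1/2}M(t)M_\infty^{-1/2}.
\end{align*}
The substitution preserves~\eqref{eq:system}, the energy, Conditions~\ref{cond:basic} and~\ref{cond:limit} and the validity of~\eqref{eq:R}. It changes $\norm{\dot M(t)}$ and $s_j(M(0)-M_\infty)$ at most by fixed factors.

A bounded semigroup whose generator has no spectrum on $i\R$ is strongly stable~\cite{ArBa88}, \cite{LyVu88}. As the resolvent is compact, Condition~\ref{cond:limit} is therefore equivalent to the strong stability of~\eqref{eq:limit}, and it also makes the adjoint semigroup strongly stable.

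\subsection{Sufficient conditions for asymptotic stability}

\begin{lm} \label{lm:sufficient}
Suppose Condition~\ref{cond:limit} holds and $M$ is an ageing law with limit $M_\infty$. Then $x(t,x_0,u) \to 0$ weakly for all $x_0 \in X$ and $u \in L^2(\R^+_0,U)$. Moreover, \eqref{eq:system} is asymptotically stable in each of the following cases:
\begin{itemize}
\item[(i)] $\int_0^\infty\norm{\dot M(t)} \d t < \infty$
\item[(ii)] $M(0)-M_\infty$ is of trace class
\item[(iii)] $M(0)-M_\infty$ is compact and~\eqref{eq:R} holds.
\end{itemize}
\end{lm}

\begin{proof}
We first reduce to the linear equation. By~\eqref{eq:passive}, $y$ is bounded and square integrable, so $w := u+y-g(y) \in L^2(\R^+_0,U)$. Classical solutions satisfy $\dot x = AMx+Bw$. From~\eqref{eq:energy} and $q \ge \norm{B^*\cdot}^2$ we get
\begin{align*}
\norm{x(t)-\mathcal{T}(t,s)x(s)}_t^2 \le \frac12\int_s^t\norm{w}^2,
\end{align*}
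and this extends to generalized solutions. The right-hand side is small for large $s$, uniformly in $t$. Since $\mathcal{T}$ is uniformly bounded, it suffices to prove the asserted convergences for classical solutions $z = \mathcal{T}(\cdot,s)\xi$.
\smallskip

For $p \in D(A^*)$ and $0 < \tau \le t-s$, differentiation of $r \mapsto \scprd{z(t-r),\e^{rA^*}p}$ gives
\begin{align*}
\scprd{z(t),p} = \scprd{z(t-\tau),\e^{\tau A^*}p} + \int_0^\tau\scprd{z(t-r),(M(t-r)-I)\e^{rA^*}A^*p} \d r.
\end{align*}
The integral tends to $0$ as $t \to \infty$ by dominated convergence. The first term is small for large $\tau$, uniformly in $t$. So $z(t) \to 0$ weakly.
\smallskip

(i) For $\delta > 0$ let $R(t) := (I-\delta AM(t))^{-1} = M(t)^{-1}(M(t)^{-1}-\delta A)^{-1}$. This is a contraction for $\norm{\cdot}_t$. The second expression shows that it is strongly $C^1$ with $\dot R = (R-I)M^{-1}\dot MR$. The function $v := z-Rz$ solves $\dot v = AMv-\dot Rz$, so~\eqref{eq:energy} yields
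\begin{align*}
\norm{v(t)}_t \le \norm{v(s')}_{s'} + C\int_{s'}^\infty\norm{\dot M} \qquad (t \ge s' \ge s)
\end{align*}
with $C$ independent of $\delta$ and $s'$. We can make the right-hand side as small as we like by choosing first $s'$ large and then $\delta$ small. Since $\delta AMRz = -v$, the set $\{M(t)R(t)z(t): t \ge s\}$ is bounded in $D(A)$ and hence relatively compact in $X$. Thus $\scprd{z,MRz} \to 0$ by weak convergence. Now $\norm{z}_t^2 = \scprd{z,MRz}+\scprd{z,Mv}$ shows that $z(t) \to 0$.
\smallskip

(ii) As $-\dot M \ge 0$, we have $\int_0^\infty\norm{\dot M} \le \int_0^\infty\tr(-\dot M) = \tr(M(0)-I)$, and (i) applies.
\smallskip

(iii) For every orthogonal projection $P$ of finite rank,
\begin{align*}
\norm{(M(t)-I)^{1/2}} \le \norm{(M(t)-I)^{1/2}P} + \norm{(M(0)-I)^{1/2}(I-P)},
\end{align*}
so $M(t) \to I$ in norm. Let $\chi \in C_c^1(s,\infty)$ be real and $f := \chi Mz$. Then $f$ is continuous into $D(A)$, and the Fourier transform $\mathcal{F}$ in time gives
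\begin{align*}
(A-i\omega)\mathcal{F}f = i\omega\,\mathcal{F}(\chi z-f) - \mathcal{F}(\dot\chi z).
\end{align*}
We apply~\eqref{eq:R} to $\mathcal{F}f(\omega)$, integrate over $\omega$ and use Plancherel's theorem to obtain
\begin{align*}
\int\chi^2\norm{Mz}^2 \le C\int\Big(\chi^2\norm{(M-I)z}^2 + \dot\chi^2\norm{z}^2 + \chi^2q(Mz)\Big).
\end{align*}
If $\chi$ is supported in $[s',\infty)$ with $s'$ large, the first term on the right can be absorbed. Also, $q(Mz)$ is integrable by~\eqref{eq:energy}. Take $0 \le \chi \le 1$ equal to $1$ on $[s'+1,t]$ and supported in $[s',t+1]$, with $|\dot\chi| \le 2$, and let $t \to \infty$. It follows that $z$ is square integrable. Since $\norm{z(t)}_t$ decreases, $z(t) \to 0$.
\end{proof}

\subsection{Almost undamped modes and energy transfer}

We regard $\C$ as a two-dimensional real Hilbert space and write $J$ for multiplication by $i$. For $\delta \in (0,1]$, a \emph{$\delta$-mode} consists of a frequency $\omega > 0$, a subspace $G \subset D(A_0)$ of dimension at most $4$, a symmetric operator $S$ with $0 \le S \le \delta$ and $\ran S \subset G$, and a real-linear map $\Psi: \C \to G$, such that $\Phi := (I+S)\Psi$ satisfies
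\begin{align} \label{eq:mode}
\Phi^*\Psi = I, \qquad \norm{A_0\Phi-\omega\Psi J} \le \delta, \qquad \norm{B^*\Phi} \le \delta.
\end{align}
The first identity says that $(I+S)^{1/2}\Psi$ is an isometry. In particular $\norm{\Psi} \le 1$ and $\norm{\Phi}^2 \le 2$.

\begin{lm} \label{lm:modes}
Suppose Condition~\ref{cond:limit} holds with $M_\infty = I$ and~\eqref{eq:R} fails. Then for every $\delta \in (0,1]$ and every finite-dimensional subspace $F \subset D(A_0)$ there are $\delta$-modes with $G \perp F$ and arbitrarily large $\omega$.
\end{lm}

\begin{proof}
There are $\omega_n \in \R$ and complex unit vectors $\phi_n \in D(A)$ with $q(\phi_n) \to 0$ and $\norm{(A-i\omega_n)\phi_n} = o(1+|\omega_n|)$. Since $A$ has no spectrum on $i\R$, we have $|\omega_n| \to \infty$. After complex conjugation where necessary, $\omega_n \to +\infty$. Put $\psi_n := A\phi_n/(i\omega_n)$. Then $\psi_n-\phi_n \to 0$, and testing with $D(A^*)$ shows that both sequences tend to $0$ weakly. We drop the index $n$ and define $\Phi\xi := \sqrt2\Re(\xi\phi)$ and $\Psi\xi := \sqrt2\Re(\xi\psi)$ for $\xi \in \C$. Then, as $n \to \infty$,
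\begin{align} \label{eq:P}
A\Phi-\omega\Psi J \to 0, \qquad \Phi-\Psi \to 0, \qquad \sup_{|\xi|=1}q(\Phi\xi) \to 0, \qquad \tr\Phi^*\Phi \to 2.
\end{align}
We make three modifications, each of which preserves~\eqref{eq:P}.
\smallskip

The first one gives orthogonality to $F$. For $f \in F$, the Cauchy--Schwarz inequality for $q$ reads
\begin{align*}
|\scprd{A\Phi\xi,f}+\scprd{\Phi\xi,Af}| \le 2\,q(\Phi\xi)^{1/2}q(f)^{1/2}.
\end{align*}
If $P$ is the orthogonal projection onto $F$, weak convergence therefore gives both $P\Phi \to 0$ and $\omega P\Psi \to 0$. Since $A$ and the seminorm $q^{1/2}$ are bounded on $F$, we may replace $\Phi,\Psi$ by $(I-P)\Phi,(I-P)\Psi$. Now $\Phi$ maps into $D(A) \cap F^\perp$. This space is dense in $F^\perp$, so after a change of size $o(1/\omega)$ the same is true of $\Psi$. Let $G := \ran\Phi+\ran\Psi$.
\smallskip

The second one normalizes $\Gamma := \Phi^*\Psi$. By~\eqref{eq:P}, $\omega\scprd{\Gamma J\xi,\xi} = -q(\Phi\xi)+o(1) \to 0$ uniformly for $|\xi| = 1$. So the symmetric part of $\Gamma J$ is $o(1/\omega)$. Its skew-symmetric part is $\gamma J$ for some $\gamma \in \R$, whence $\Gamma = \gamma I+o(1/\omega)$. Taking traces shows $\gamma \to 1$. We replace $(\Psi,\omega)$ by $(\Psi\Gamma^{-1},\gamma\omega)$ and have $\Phi^*\Psi = I$.
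\smallskip

The third one produces $S$. The operator $S' := \Phi\Phi^*-\Psi(\Psi^*\Psi)^{-1}\Psi^*$ is symmetric with range in $G$, tends to $0$ in norm, and satisfies $(I+S')\Psi = \Phi$. Let $\lambda := (1-\norm{S'})^{-1}$ and $S := \lambda(P_G+S')-P_G$, where $P_G$ is the orthogonal projection onto $G$. Then $S \ge 0$, $\norm{S} \to 0$ and $(I+S)\Psi = \lambda\Phi$. After replacing $(\Phi,\Psi,\omega)$ by $(\lambda^{1/2}\Phi,\lambda^{-1/2}\Psi,\lambda\omega)$ we have $\Phi = (I+S)\Psi$, and still $\Phi^*\Psi = I$.

Finally, $B^*\Phi \to 0$ because $\norm{B^*\cdot}^2 \le q$, so $A$ can be replaced by $A_0$ in~\eqref{eq:P}. For all large $n$ we have thus obtained a $\delta$-mode.
\end{proof}

We will let $\dot M$ be approximately of the form $-ww^*$ on a family of modes with rapidly increasing frequencies. Each mode is then driven only by the lower ones, and the amplitudes obey a triangular system $a_j' = -\nu_j\sum_{l<j}\nu_la_l$. The next lemma shows that this system can pass energy from one group of modes to a higher group. The cost $\int\sum_j\nu_j^2$ depends on the accuracy, but it can be shared among as many modes as we like.

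\begin{lm} \label{lm:transfer}
For every $\gamma \in (0,\pi/4)$ there is a constant $C_\gamma \ge 1$ with the following property. Let $\mathcal{I},\mathcal{I}' \subset \N$ be finite with $\max\mathcal{I} < \min\mathcal{I}'$, and let $\alpha_j > 0$ satisfy $\sum_{\mathcal{I}}\alpha_j^2 = \sum_{\mathcal{I}'}\alpha_j^2 = 1$ and $\alpha_j^2 \le 1/C_\gamma$. Put
\begin{align*}
a_j(\tau) := \alpha_j\cos\tau \quad (j \in \mathcal{I}), \qquad a_j(\tau) := \alpha_j\sin\tau \quad (j \in \mathcal{I}').
\end{align*}
Then there are smooth real functions $\nu_j$ on $[\gamma,\pi/2-\gamma]$ with $\nu_j^2 \le C_\gamma\alpha_j^2$ such that $\varrho_j := a_j'+\nu_j\sum_{l<j}\nu_la_l$ satisfies $\sum_j\varrho_j^2 \le \gamma^2$ on this interval. Here $j,l$ range over $\mathcal{I} \cup \mathcal{I}'$.
\end{lm}

\begin{proof}
Let $f(\sigma) := (2\sigma+2\delta)^{-1/2}$, where $\delta > 0$ is so small that
\begin{align*}
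H(\sigma) := 1-f(\sigma)\int_0^\sigma f = \Big(\frac{\delta}{\sigma+\delta}\Big)^{1/2}
\end{align*}
has norm at most $\gamma/2$ in $L^2(0,1)$. Let $\sigma_j$ be the sum of $\alpha_l^2$ over all $l < j$ in the same set as $j$, and define
\begin{align*}
\nu_j := \alpha_j\sqrt{\tan\tau}\,f(\sigma_j) \quad (j \in \mathcal{I}), \qquad \nu_j := -\alpha_j\sqrt{\cot\tau}\,f(1-\sigma_j) \quad (j \in \mathcal{I}').
\end{align*}
By the convergence of Riemann sums, $(\sin\tau\cos\tau)^{-1/2}\sum_{l<j}\nu_la_l$ equals $\int_0^{\sigma_j}f+o(1)$ for $j \in \mathcal{I}$ and $\int_0^{1-\sigma_j}f+o(1)$ for $j \in \mathcal{I}'$, uniformly as $\max_j\alpha_j \to 0$. Hence
\begin{align*}
\varrho_j = -\alpha_j\sin\tau\,(H(\sigma_j)+o(1)) \quad (j \in \mathcal{I}), \qquad \varrho_j = \alpha_j\cos\tau\,(H(1-\sigma_j)+o(1)) \quad (j \in \mathcal{I}'),
\end{align*}
and $\sum_j\varrho_j^2 = \int_0^1H^2+o(1)$ uniformly in $\tau$. Every sufficiently large $C_\gamma$ will do.
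\end{proof}

\subsection{Characterization of asymptotic stability}

\begin{cond} \label{cond:bounds}
$\kappa = (\kappa_j)_{j \ge 1}$ is a decreasing sequence of positive numbers with limit $0$, and $h: \R^+_0 \to (0,\infty)$ is decreasing.
\end{cond}

Let $\mathcal{M}(\kappa,h)$ be the set of ageing laws with limit $M_\infty$ such that $M(0)-M_\infty$ is compact, $s_j(M(0)-M_\infty) \le \kappa_j$ for all $j$, and $\norm{\dot M(t)} \le h(t)$ for all $t$.

\begin{thm} \label{thm:main}
Under Conditions~\ref{cond:basic}, \ref{cond:limit} and~\ref{cond:bounds}, the following are equivalent:
\begin{itemize}
\item[(a)] the system~\eqref{eq:system} is asymptotically stable for every $M \in \mathcal{M}(\kappa,h)$
\item[(b)] $\sum_j\kappa_j < \infty$, or $\int_0^\infty h < \infty$, or~\eqref{eq:R} holds.
\end{itemize}
If (b) fails, then for every $\eps \in (0,1)$ there is an $M \in \mathcal{M}(\kappa,h) \cap C^\infty(\R^+_0,L(X))$ for which~\eqref{eq:system} retains energy up to $\eps$.
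\end{thm}

\begin{proof}
Lemma~\ref{lm:sufficient} shows that (b) implies (a), so only the last assertion remains. Suppose (b) fails. Take $\eta,\eta_n$ from Lemma~\ref{lm:shadow} and put
\begin{align*}
\gamma_n := \eta_n/8, \qquad C_n := C_{\gamma_n}, \qquad C_{-1} := 0, \qquad k_j := \min\{1,\kappa_{4j}\}.
\end{align*}
Since $\kappa$ is decreasing and not summable, $\sum_jk_j = \infty$.
\smallskip

In a first step, we fix everything that does not depend on the frequencies. Divide $\N$ into consecutive finite intervals $\mathcal{I}_0,\mathcal{I}_1,\dots$ such that $\Sigma_n := \sum_{j \in \mathcal{I}_n}k_j$ satisfies
\begin{align} \label{eq:blocks}
\gamma_n\Sigma_n \ge 1+2C_{n-1}+2C_n,
\end{align}
and let $\alpha_j := (k_j/\Sigma_n)^{1/2}$ for $j \in \mathcal{I}_n$. Lemma~\ref{lm:transfer} applies to $\gamma_n,\mathcal{I}_n,\mathcal{I}_{n+1}$. It gives functions $a_j,\nu_j,\varrho_j$ for $j \in \mathcal{J}_n := \mathcal{I}_n \cup \mathcal{I}_{n+1}$, whose dependence on $n$ we suppress.

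As $h$ is decreasing and not integrable, we can choose $t_0 = 0$, times $t_{n+1} \ge t_n+1$ and real $\mu_n \in C_c^\infty(t_n,t_{n+1})$ with $16C_n\mu_n^2 \le h$ and $\int\mu_n^2 = \pi/2-2\gamma_n$. On $[t_n,t_{n+1}]$ we put
\begin{align*}
\tau(t) := \gamma_n+\int_{t_n}^t\mu_n^2, \qquad v_j(t) := \mu_n(t)\,\nu_j(\tau(t)) \quad (j \in \mathcal{J}_n), \qquad v_j(t) := 0 \quad (j \notin \mathcal{J}_n).
\end{align*}
The $v_j$ are smooth on $\R^+_0$, they vanish near each $t_n$, and $\sum_jv_j^2 \le h/8$. Choose a smooth $\vartheta: \R^+_0 \to (0,1]$ with limit $0$ and $-h/8 \le \dot\vartheta < 0$, and let
\begin{align*}
m_j(t) := 1+\vartheta(t)\alpha_j^2+\int_t^\infty v_j^2.
\end{align*}
For $j \in \mathcal{I}_n$ we have $\int_0^\infty v_j^2 \le \frac{\pi}{2}(C_{n-1}+C_n)\alpha_j^2$. So by~\eqref{eq:blocks}
\begin{align} \label{eq:mj}
0 \le m_j-1 \le \gamma_nk_j \qquad (j \in \mathcal{I}_n).
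\end{align}
Finally, for $j \in \mathcal{I}_n$ let $\chi_j$ be smooth and decreasing, equal to $1$ on $[0,t_{n+1}]$ and to $0$ on $[t_{n+1}+1,\infty)$.
\smallskip

In a second step, we define $M$. Let $\delta_n \in (0,1]$ be small. Below, $O(\delta_n)$ denotes a term bounded on $[t_n,t_{n+1}]$ by $\delta_n$ times a constant that depends only on $n$, $B$ and the data of the first step. Accordingly, the $\delta_n$ can be fixed before any mode is chosen. By Lemma~\ref{lm:modes} we choose inductively modes $(\omega_j,G_j,S_j,\Psi_j)$ with mutually orthogonal $G_j$ such that
\begin{align*}
\norm{S_j} \le \eta k_j/2, \qquad |\dot\chi_j|\,\norm{S_j} \le h/4,
\end{align*}
and such that, whenever $j \in \mathcal{J}_n$, the $j$th mode is a $\delta_n$-mode with $\delta_n\omega_j \ge \max\{1,\omega_1,\dots,\omega_{j-1}\}$. Each $j$ lies in at most two of the sets $\mathcal{J}_n$, so this is possible. Define real-linear maps $\Phi,\Psi: \ell^2(\N,\C) \to X$ by $\Phi\xi := \sum_j\Phi_j\xi_j$ and $\Psi\xi := \sum_j\Psi_j\xi_j$. By orthogonality, $\norm{\Psi} \le 1$, $\norm{\Phi}^2 \le 2$ and $\Phi^*\Psi = I$. With $\theta_j(t) := \omega_j\int_0^tm_j$, let $L(t)$ be the Hermitian matrix with entries
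\begin{align*}
L_{jj} := m_j-1, \qquad L_{jl} := \frac{i\,v_jv_l}{\omega_jm_j}\,\e^{i(\theta_j-\theta_l)} \quad (l < j),
\end{align*}
and set
\begin{align*}
M(t) := I+\sum_j\chi_j(t)S_j+\Phi L(t)\Phi^*.
\end{align*}
On a bounded time interval, $M$ is the sum of a constant operator, a fixed operator multiplied by $\vartheta$, and finitely many smooth terms. So $M$ is smooth in norm.
\smallskip

In a third step, we show $M \in \mathcal{M}(\kappa,h)$. Let $w_j := v_j\e^{i\theta_j}$. For $l < j$ in $\mathcal{J}_n$ we have $\dot L_{jl} = -w_j\overline{w_l}+O(\delta_n)$ on $[t_n,t_{n+1}]$. Indeed, the main term comes from $\dot\theta_j = \omega_jm_j$, and the other terms contain a factor $\omega_l/\omega_j$ or $1/\omega_j$. Therefore
\begin{align*}
\dot L = -ww^*+\dot\vartheta\diag(\alpha_j^2)+E,
\end{align*}
where $E = O(\delta_n)$ is Hermitian and vanishes outside $\mathcal{J}_n \times \mathcal{J}_n$. We take $\delta_n$ so small that $\norm{E} \le |\dot\vartheta|\min_{j \in \mathcal{J}_n}\alpha_j^2$ on $[t_n,t_{n+1}]$. Then $\dot L \le 0$ and $\norm{\dot L} \le 3h/8$, and so $\dot M \le 0$ and $\norm{\dot M} \le h$.

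The matrix $L(t_n)$ is diagonal with entries in $[0,\vartheta(t_n)+\gamma_n]$, and $\sum_j\chi_j(t)S_j \to 0$ in norm. Hence $M(t)$ decreases to $I$. The operator $M(0)-I$ is the orthogonal sum of the operators $S_j+L_{jj}(0)\Phi_j\Phi_j^*$. By~\eqref{eq:mj} these have norm at most $\eta k_j$, and they have rank at most $4$. So $M(0)-I$ is compact, $\norm{M(t)-I} \le \eta$, and $s_j(M(0)-I) \le k_{\lceil j/4\rceil} \le \kappa_j$.
\smallskip

In a last step, we verify the remaining hypotheses of Lemma~\ref{lm:shadow} for
\begin{align*}
p_n := \sum_{j \in \mathcal{I}_n}\Psi_j\big(\alpha_j\e^{i\theta_j(t_n)}\big).
\end{align*}
These vectors satisfy $(1+\eta)^{-1} \le \norm{p_n}^2 \le 1$. On $[t_n,t_{n+1}]$ let $z := \Psi\xi$, where $\xi_j := a_j(\tau)\e^{i\theta_j}$ for $j \in \mathcal{J}_n$ and $\xi_j := 0$ otherwise. The end points of $z$ are within $\gamma_n$ of $p_n$ and $p_{n+1}$, respectively. We have $Mz = \Phi(I+L)\xi$, and $(I+L)\xi$ is supported in $\mathcal{J}_n$. So~\eqref{eq:mode} gives, with $\Omega := \diag(\omega_j)$,
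\begin{align*}
B^*Mz = O(\delta_n), \qquad \dot z-A_0Mz = \Psi\big(\dot\xi-i\Omega(I+L)\xi\big)+O(\delta_n).
\end{align*}
Since $\omega_jL_{jl} = O(\delta_n)$ for $l > j$, the $j$th component of $\dot\xi-i\Omega(I+L)\xi$ is, up to $O(\delta_n)$,
\begin{align*}
\e^{i\theta_j}\dot\tau\Big(a_j'+\frac{\nu_j}{m_j}\sum_{l<j}\nu_la_l\Big) = \e^{i\theta_j}\dot\tau\,\frac{\varrho_j+(m_j-1)a_j'}{m_j}.
\end{align*}
By Lemma~\ref{lm:transfer}, \eqref{eq:mj} and $\sum_j(a_j')^2 = 1$, this vector has norm at most $2\gamma_n\dot\tau$. The defect is therefore at most $(2+\pi)\gamma_n+O(\delta_n)$, which is less than $\eta_n$ for small $\delta_n$. Lemma~\ref{lm:shadow} completes the proof.
\end{proof}

\begin{cor} \label{cor:nonuniform}
Suppose, in addition to the assumptions of Theorem~\ref{thm:main}, that~\eqref{eq:limit} is not exponentially stable. Then (a) holds if and only if $\sum_j\kappa_j < \infty$ or $\int_0^\infty h < \infty$. The additional assumption is satisfied if $A_0$ is skew-adjoint, $B$ is compact and $\dim X = \infty$.
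\end{cor}

\begin{proof}
A bounded Hilbert space semigroup is exponentially stable if and only if the resolvent of its generator exists and is bounded on $i\R$~\cite{Pr84}. Since $q(\phi) \le \norm{(A-i\omega)\phi}\norm{\phi}$, the estimate~\eqref{eq:R} would give such a bound, so it fails. In the special case, $A_0$ has an infinite orthonormal sequence of eigenvectors $\phi_k$ with eigenvalues $i\omega_k$, and $(A-i\omega_k)\phi_k = -BB^*\phi_k \to 0$.
\end{proof}

The statement about Hilbert--Schmidt norms in the introduction is the case $\kappa_j = \delta/j$, $h = 1$ with small $\delta > 0$.

\section{Strings with ageing material coefficients} \label{sect:string}

We now consider a string on $(0,\pi)$ with displacement $w$, density $\rho(t,\zeta)$ and Young modulus $T(t,\zeta)$, clamped at $0$ and free at $\pi$. As in Example~5.4 of~\cite{Sc19}, its state is $x = (\rho\,\partial_tw,\partial_\zeta w) \in X := L^2((0,\pi),\R^2)$, and
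\begin{equation} \label{eq:string}
\begin{gathered}
A_0x := (x_2',x_1'), \qquad D(A_0) := \{x \in H^1: x_1(0) = 0 = x_2(\pi)\},\\
M(t) := \diag\big(1/\rho(t,\cdot),\,T(t,\cdot)\big).
\end{gathered}
\end{equation}
The operator $A_0$ is skew-adjoint with compact resolvent. In this section we assume the following.

\begin{cond} \label{cond:string}
$B$ is compact, and $h: \R^+_0 \to (0,\infty)$ is decreasing with $\int_0^\infty h = \infty$.
\end{cond}

The construction alternates two operations. A front of softening overtakes a narrow pulse and pulls it apart into many slices, separated by gaps. The slices themselves are hardly deformed. So little energy is lost, although most of it now sits at much higher frequencies. A weak grating then adjusts the phases of these frequencies so that they form a still narrower pulse. The narrower the pulse, the less softening the next round needs.

\subsection{Stretching, phase shifts and compression}

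We identify $x$ with the function $r$ on $\R$ given by
\begin{align*}
r(\pm\zeta) := \big(x_2(\zeta) \mp x_1(\zeta)\big)/\sqrt2 \quad (0 < \zeta < \pi), \qquad r(\zeta+2\pi) = -r(\zeta).
\end{align*}
Then $X = L^2(-\pi,\pi)$ isometrically, $D(A_0)$ consists of the antiperiodic $H^1_{\mathrm{loc}}$ functions, and
\begin{align*}
A_0r = -r', \qquad Mr = c\,r+d\,r(-\,\cdot), \qquad \text{where } T = c+d, \quad 1/\rho = c-d.
\end{align*}
Here $c$ and $d$ are extended to even $2\pi$-periodic functions of $\zeta$. We write $e_\mu(\zeta) := \e^{i\mu\zeta}$. The $e_\mu$ with $\mu \in \Z+\frac12$ form an orthogonal basis, and $P_\lambda$ denotes the projection onto those with $|\mu| < \lambda$.

A \emph{step of size $\eps$} on $[s,s']$ is a pair of smooth functions $c,d$ on $[s,s'] \times [0,\pi]$ such that
\begin{itemize}
\item $-h(t) \le \partial_t(c \pm d) \le 0$ and $|\partial_\zeta(c \pm d)| \le \eps$
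\item near $t = s$ and near $t = s'$, $d$ vanishes and $c$ is constant, and these two constants, the initial and the final speed, differ by at most $\eps$.
\end{itemize}
In the following lemmas $\eps \in (0,1/8]$, and the initial speed $c_0 \in [3/4,1]$ is prescribed.

A \emph{pulse of width $\delta \le 1$} is a real $p \in C_c^\infty(0,\delta)$ with $\norm{p} = 1$, regarded as an element of $X$. For an increasing diffeomorphism $Y$ we put $Y_*p := (p \circ Y^{-1})(Y^{-1})'$. For $r \in X$ let $|r|_w := \sup_{a<b}|\int_a^br|$, and define
\begin{align*}
\beta(\delta) := \sup\big\{\norm{B^*(cr)}: \norm{r} \le 1,\ |r|_w \le \delta,\ c \in C^1[0,\pi],\ |c| \le 1,\ |c'| \le 1\big\}.
\end{align*}
Then $\beta(\delta) \to 0$ as $\delta \to 0$. Indeed, a bounded sequence with $|r_k|_w \to 0$ tends to $0$ weakly, the admissible $c$ form a relatively compact set in $C[0,\pi]$, and $B^*$ is compact.

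\begin{lm} \label{lm:stretch}
Let $s \ge 0$ and $N \ge 1$. There are $D = D(s,\eps,N)$ and $s' = s'(s,\eps,N,c_0) \in (s,s+D]$ with the following property. For every smooth $\sigma$ on $\R$ with
\begin{align} \label{eq:sigma}
\sigma(0) = 0, \qquad |\sigma| \le 1/2, \qquad 0 \le \sigma' \le N/\eps
\end{align}
there is a step of size $\eps$ on $[s,s']$, with final speed $c_0-\eps$, that carries every pulse $p$ of width $1/2$ to $(\mathrm{id}+\eps\sigma)_*p$ with defect at most $D^{1/2}\beta(|p|_w)$.
\end{lm}

\begin{proof}
By Condition~\ref{cond:string} we can write $\eps = \eps_1+\dots+\eps_R$ with
\begin{align*}
0 < 4\eps_kN/\eps \le \min\{\eps,h(s+30k)\}.
\end{align*}
Let $D := 30R$, $Y_k := \mathrm{id}+(\eps_1+\dots+\eps_k)\sigma$ and $\sigma_k := \sigma \circ Y_{k-1}^{-1}$. Each $\sigma_k$ satisfies~\eqref{eq:sigma}, and $Y_k = (\mathrm{id}+\eps_k\sigma_k) \circ Y_{k-1}$. The step has $d = 0$ and consists of $R$ passes. The $k$th pass lowers the speed from $c_* := c_0-\eps_1-\dots-\eps_{k-1}$ to $c_*-\eps_k$, and it turns $(Y_{k-1})_*p$, which is supported in $(0,1)$, into $(Y_k)_*p$.

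Count time from the beginning of the pass. Fix a smooth $\chi$ with $0 \le \chi' \le 2$, equal to $0$ on $(-\infty,2/3]$ and to $1$ on $[4/3,\infty)$. For $t \in [0,2]$ let
\begin{align*}
Z(t,\xi) := \xi+c_*t-\eps_k\int_0^t\chi(t'-\sigma_k(\xi)) \d t'.
\end{align*}
Then $\partial_\xi Z = 1+\eps_k\sigma_k'\,\chi(t-\sigma_k) \ge 1$, so we can define $c$ on $[0,2] \times [0,\pi]$ by
\begin{align*}
c(t,Z(t,\xi)) := \partial_tZ(t,\xi) = c_*-\eps_k\chi(t-\sigma_k(\xi)).
\end{align*}
This equals $c_*$ near $t = 0$ and $c_*-\eps_k$ near $t = 2$. Differentiation gives
\begin{align*}
\partial_\zeta c = \frac{\eps_k\chi'\sigma_k'}{\partial_\xi Z} \in [0,2\eps_kN/\eps], \qquad \partial_tc = -\eps_k\chi'-c\,\partial_\zeta c \in [-4\eps_kN/\eps,0].
\end{align*}
The function $z(t) := Z(t,\cdot)_*(Y_{k-1})_*p$ is supported in $(0,3) \subset (0,\pi)$ and solves $\partial_tz+\partial_\zeta(cz) = 0$, that is, $\dot z = A_0Mz$. Moreover, $Z(2,\xi) = \xi+\eps_k\sigma_k(\xi)+Z(2,0)$ with $0 < Z(2,0) \le 2$. We end the pass by keeping $c$ constant until $z$ has been translated by a further $4\pi-Z(2,0)$. As $4\pi$ is a period, the result is $(Y_k)_*p$.

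The duration of a pass does not depend on $\sigma$ and is at most $2+8\pi < 30$. So the bounds required of a step hold. The function $z$ is an exact solution with $\norm{z(t)} \le 1$ and $|z(t)|_w = |p|_w$. Hence only the output contributes to the defect, and $\norm{B^*Mz} \le \beta(|p|_w)$.
\end{proof}

We call $(r,\tilde r)$ a \emph{$(Q,\lambda)$-pair} if $r = \sum_{\mu \in \Lambda}r_\mu e_\mu$ and $\tilde r = \sum_{\mu \in \Lambda}\tilde r_\mu e_\mu$ are real functions of norm at most $1$ with $|r_\mu| = |\tilde r_\mu|$. Here $\Lambda = -\Lambda \subset \Z+\frac12$ has at most $Q$ elements, all of which satisfy $\lambda/2 \le |\mu| \le Q\lambda$.

\begin{lm} \label{lm:phase}
For every $Q \ge 1$ there is a $\tau = \tau(Q,\eps) \ge 1$ with the following property. If $s \ge 0$ and $\lambda$ is sufficiently large, then for every $(Q,\lambda)$-pair there is a step of size $\eps$ on $[s,s+\tau+2]$ that carries $r$ to $\tilde r$ with defect at most $\eps$.
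\end{lm}

\begin{proof}
Let $\tau,\lambda \ge 1$. The implied constants below depend only on $Q$ and $\norm{B}$. For numbers $\vartheta_\nu = -\vartheta_{-\nu} \in [-\pi,\pi]$, to be chosen later, put
\begin{align*}
d_0 := \sum_{\nu \in \Lambda}\frac{\vartheta_\nu}{\tau\nu}e_{2\nu}, \qquad b := \frac{2\pi Q}{\tau\lambda}.
\end{align*}
Then $d_0$ is real, even and $2\pi$-periodic, $|d_0| \le b$ and $|d_0'| \le 2\pi Q/\tau$. During the first unit of time we move $(c,d)$ along the line segment from $(c_0,0)$ to $(c_*,d_0)$, where $c_* := c_0-b$. We keep it there for the time $\tau$, and during the last unit of time we move it along the segment to $(c_0-2b,0)$. The segments are parametrized by smooth increasing functions that have slope at most $2$ and are constant near the ends. Then $-4b \le \partial_t(c \pm d) \le 0$. So this is a step of size $\eps$ if first $\tau$ and then $\lambda$ is taken large.

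In the middle interval, $A_0M = -c_*\partial_\zeta+W$, where $Wf := -(d_0\,f(-\,\cdot))'$. Explicitly,
\begin{align*}
We_\mu = -i\sum_{\nu \in \Lambda}\frac{\vartheta_\nu(2\nu-\mu)}{\tau\nu}e_{2\nu-\mu},
\end{align*}
which is $O(1/\tau)$ for $|\mu| \le 3Q\lambda$. For $\mu \in \Lambda$ the term $\nu = \mu$ is $-i\vartheta_\mu e_\mu/\tau$. We remove the other terms by setting
\begin{align*}
\phi_\mu := e_\mu+\sum_{\nu \in \Lambda \setminus \{\mu\}}\frac{\vartheta_\nu(2\nu-\mu)}{2c_*\tau\nu(\mu-\nu)}e_{2\nu-\mu}.
\end{align*}
Since $|\mu-\nu| \ge 1$, we have $\phi_\mu = e_\mu+O(1/\tau)$. Also $\phi_{-\mu} = \overline{\phi_\mu}$ and
\begin{align} \label{eq:quasi}
\big(A_0M+ic_*\mu+i\vartheta_\mu/\tau\big)\phi_\mu = \big(W+i\vartheta_\mu/\tau\big)(\phi_\mu-e_\mu) = O(1/\tau^2).
\end{align}
With $\ell(t) := \int_s^tc$, define $z$ on the three time intervals by
\begin{align*}
\sum_\mu r_\mu\e^{-i\mu\ell(t)}e_\mu, \qquad \sum_\mu r_\mu\e^{-i\mu\ell(t)-i\vartheta_\mu(t-s-1)/\tau}\phi_\mu, \qquad \sum_\mu r_\mu\e^{-i\mu\ell(t)-i\vartheta_\mu}e_\mu.
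\end{align*}
As $\ell$ does not depend on the $\vartheta_\mu$, we can choose these so that $z$ ends at $\tilde r$. The two jumps of $z$ are $O(1/\tau)$. The residual $\dot z-A_0Mz$ is $O(1/\tau)$ on the outer intervals and, by~\eqref{eq:quasi}, $O(1/\tau^2)$ on the middle one. Up to $O(1/\tau)$, the function $Mz$ has norm at most $1$ and frequencies in $\Lambda$. So the defect is at most
\begin{align*}
O(\tau^{-1/2})+(\tau+2)^{1/2}\norm{B^*(I-P_{\lambda/2})}.
\end{align*}
We fix $\tau$ so that the first term is at most $\eps/2$. The second tends to $0$ as $\lambda \to \infty$ because $B$ is compact.
\end{proof}

\begin{lm} \label{lm:compress}
There is an $N = N(\eps) \ge 1$ with the following property. For every pulse $p$ of width $\delta := \eps/(4N)$ and every $\delta' \in (0,1]$ there is a $Q$ such that, for all large $\lambda \in \N$, one can find a $\sigma$ satisfying~\eqref{eq:sigma}, a $(Q,\lambda)$-pair $(r,\tilde r)$ and a pulse $\tilde p$ of width $\delta'$ with
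\begin{align*}
\norm{(\mathrm{id}+\eps\sigma)_*p-r} \le 3\eps, \qquad \norm{\tilde r-\tilde p} \le 5\eps, \qquad |\tilde p|_w \to 0 \quad (\lambda \to \infty).
\end{align*}
\end{lm}

\begin{proof}
We first choose the slicing pattern. By approximating the indicator function of a short interval, we find a smooth $2\pi$-periodic $\Theta$ with $0 < \Theta \le 1$ whose mean $\theta$ is at most $\eps^2/2$ and for which $\Theta^2$ has mean at least $(1-\eps^2)\theta$. Put $N := 1/\min\Theta$ and write $\theta^{-1/2}\Theta = \sum_{k \in \Z}\gamma_ke_k$. Then $\gamma_0^2 = \theta$ and $1-\eps^2 \le \sum_k|\gamma_k|^2 \le 1$. So for a suitable set $\mathcal{K} = \{k \in \Z: 1 \le |k| \le K\}$,
\begin{align} \label{eq:gamma}
\sum_{k \notin \mathcal{K}}|\gamma_k|^2 \le \eps^2, \qquad 1-2\eps^2 \le \sum_{k \in \mathcal{K}}|\gamma_k|^2 \le 1.
\end{align}

Next we construct $r$, $\tilde r$ and $\tilde p$. The function $a(\zeta) := \theta^{1/2}p(\theta\zeta)$ is a pulse of width $1$, because $\theta \ge 1/N$. For $\alpha > 0$ and $k \in \mathcal{K}$ let $f_k(\zeta) := a(\zeta)\e^{ik\alpha\zeta^2/2}$ and, on the real line,
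\begin{align*}
G_k(\zeta) := \Big(\frac{|k|\alpha}{2\pi}\Big)^{1/2}\int_0^1\e^{-ik\alpha(\zeta-\xi)^2/2}f_k(\xi) \d\xi = (|k|\alpha)^{1/2}\e^{-ik\alpha\zeta^2/2}\,\hat a(-k\alpha\zeta),
\end{align*}
where $\hat a$ is the unitary Fourier transform of $a \in C_c^\infty(\R)$. This convolution is a Fourier multiplier of modulus one. Consequently, the Fourier coefficients of the antiperiodic function
\begin{align*}
\tilde f_k(\zeta) := \sum_{m \in \Z}(-1)^mG_k(\zeta-\delta'/2+2\pi m)
\end{align*}
have the same moduli as those of $f_k$. Let $\varphi \in C_c^\infty(0,\delta')$ be real and equal to $1$ near $\delta'/2$. Since $\hat a$ decays rapidly, $(1-\varphi)\tilde f_k \to 0$ uniformly on $[-\pi,\pi]$ as $\alpha \to \infty$. We fix first $\alpha$ and then $n_0 \in \N$ such that
\begin{align*}
\norm{(1-\varphi)\tilde f_k} \le \frac{\eps}{2K}, \qquad \norm{(I-P_{n_0})f_k} = \norm{(I-P_{n_0})\tilde f_k} \le \frac{\eps}{2K} \qquad (k \in \mathcal{K}).
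\end{align*}
For integers $\lambda > 2n_0$ put
\begin{align*}
r := \sum_{k \in \mathcal{K}}\gamma_ke_{k\lambda}P_{n_0}f_k, \qquad \tilde r := \sum_{k \in \mathcal{K}}\gamma_ke_{k\lambda}P_{n_0}\tilde f_k, \qquad p^\circ := \sum_{k \in \mathcal{K}}\gamma_ke_{k\lambda}\varphi\tilde f_k.
\end{align*}
These functions are real, because replacing $k$ by $-k$ conjugates each term. The terms of the first two sums lie in disjoint frequency bands. So $(r,\tilde r)$ is a $(Q,\lambda)$-pair with $Q := 4Kn_0$, and $1-\eps \le \norm{\tilde r} \le 1$ by~\eqref{eq:gamma}. Since $\norm{\tilde r-p^\circ} \le 2\eps$, the pulse $\tilde p := p^\circ/\norm{p^\circ}$ satisfies $\norm{\tilde r-\tilde p} \le 5\eps$. Integration by parts shows $|\tilde p|_w = O(1/\lambda)$.

It remains to construct $\sigma$. Let $Y$ be the inverse of
\begin{align*}
\zeta \mapsto \int_0^\zeta\Theta(\lambda\xi+\alpha\xi^2/2) \d\xi,
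\end{align*}
so that $1 \le Y' \le N$. Take a smooth $0 \le \psi \le 1$ that equals $1$ on $[0,\delta]$ and is supported in $[-\delta,2\delta]$. Then $\sigma(\xi) := \eps^{-1}\int_0^\xi\psi\,(Y'-1)$ satisfies~\eqref{eq:sigma}, and $\mathrm{id}+\eps\sigma = Y$ on $[0,\delta]$. The function $Y_*p$ is supported in $(0,1)$, and $Y^{-1}(\zeta) \to \theta\zeta$ uniformly there as $\lambda \to \infty$. Hence, in $X$,
\begin{align*}
Y_*p = \theta^{-1/2}a(\zeta)\,\Theta(\lambda\zeta+\alpha\zeta^2/2)+o(1) = \sum_{k \in \Z}\gamma_ke_{k\lambda}\,a(\zeta)\e^{ik\alpha\zeta^2/2}+o(1).
\end{align*}
By the Riemann--Lebesgue lemma and $\sum_k|\gamma_k| < \infty$, the squared norm of the part with $k \notin \mathcal{K}$ tends to $\sum_{k \notin \mathcal{K}}|\gamma_k|^2 \le \eps^2$. The part with $k \in \mathcal{K}$ is within $\eps$ of $r$. So $\norm{Y_*p-r} \le 3\eps$ for large $\lambda$.
\end{proof}

\subsection{The cascade}

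\begin{thm} \label{thm:string}
Suppose Conditions~\ref{cond:basic} and~\ref{cond:string} hold for the string~\eqref{eq:string}, and let $\eps \in (0,1)$. Then there are $\rho,T \in C^\infty(\R^+_0 \times [0,\pi])$ such that
\begin{itemize}
\item[(i)] $\partial_t\rho \ge 0$, $\partial_tT \le 0$ and $\norm{\dot M(t)} \le h(t)$ for all $t$
\item[(ii)] $1/\rho(t,\cdot)$ and $T(t,\cdot)$ stay within $\eps$ of $1$ in $C^1[0,\pi]$ and converge in $C^1[0,\pi]$ to the same constant $c_\infty$ as $t \to \infty$
\item[(iii)] the system~\eqref{eq:system} retains energy up to $\eps$.
\end{itemize}
\end{thm}

\begin{proof}
Take $\eta,\eta_n$ from Lemma~\ref{lm:shadow}. Put $\eps_n := \eta_n/10$, let $N_n := N(\eps_n)$ be as in Lemma~\ref{lm:compress}, and put $\delta_n := \eps_n/(4N_n)$. We construct inductively times $t_n$, the coefficients on $[0,t_n]$, and pulses $p_n$ of width $\delta_n$ with
\begin{align} \label{eq:induction}
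D(t_n,\eps_n,N_n)^{1/2}\beta(|p_n|_w) \le \eps_n.
\end{align}
We start with $t_0 = 0$, speed $1$ and a sufficiently rapidly oscillating pulse $p_0$.

Given $t_n$ and $p_n$, apply Lemma~\ref{lm:compress} with $\eps_n$, $p = p_n$ and $\delta' = \delta_{n+1}$. This gives $Q$ and, for large $\lambda$, functions $\sigma,r,\tilde r$ and $p_{n+1} := \tilde p$. On $[t_n,s']$ we use the step from Lemma~\ref{lm:stretch}. On $[s',t_{n+1}]$, where $t_{n+1} := s'+\tau(Q,\eps_n)+2$, we use the step from Lemma~\ref{lm:phase}. Neither $s'$ nor $t_{n+1}$ depends on $\lambda$. So we can take $\lambda$ so large that Lemma~\ref{lm:phase} applies and~\eqref{eq:induction} holds for $n+1$. Together, the two steps carry $p_n$ to $p_{n+1}$ with defect at most
\begin{align*}
\eps_n+3\eps_n+\eps_n+5\eps_n = \eta_n.
\end{align*}
They lower the speed by at most $2\eps_n$. All speeds therefore lie in $[1-\eta/5,1] \subset [3/4,1]$, as the lemmas require.

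We have $t_n \to \infty$, the steps join smoothly, and (i) holds by the definition of a step. On $[t_n,t_{n+1}]$ the functions $c \pm d$ lie between the speeds at $t_n$ and $t_{n+1}$, and $|\partial_\zeta(c \pm d)| \le \eps_n$. This gives (ii) and $\norm{M(t)-I} \le \eta$. Lemma~\ref{lm:shadow} gives (iii).
\end{proof}

The limit system here satisfies Condition~\ref{cond:limit} exactly when $B^*$ annihilates no eigenvector of $A_0$. In that case Lemma~\ref{lm:sufficient}(i) shows that the conclusion of the theorem is false for every integrable $h$.

\section{Some applications} \label{sect:appl}

\begin{ex}
Consider the Euler--Bernoulli beam on $(a,b)$ with density $\rho$ and tip mass $m$ from Example~5.2 of~\cite{Sc19}, with modulating prefactor $1$. The output is the angular velocity of the tip, and $M(t) = \diag(\lambda(t),1,1,1)$. The flexural rigidity $\lambda \in C^2(\R^+_0)$ decreases to some $\lambda_\infty > 0$. The operator $A_0$ is skew-adjoint, and its domain embeds compactly into $X$.

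We check Condition~\ref{cond:limit}. An eigenvector of $AM_\infty$ with eigenvalue $i\omega$ has zero output. So its displacement component $w$ satisfies $w(a) = w'(a) = 0$ and
\begin{align*}
\lambda_\infty w'''' = \rho\omega^2w, \qquad \omega w'(b) = 0, \qquad w''(b) = 0, \qquad \lambda_\infty w'''(b) = -m\omega^2w(b).
\end{align*}
If $\omega = 0$, then $w'' = 0$ and hence $w = 0$. Otherwise $w(b-s)$ is $w(b)$ times a power series in $s$ with non-negative coefficients and constant term $1$, and $w(a) = 0$ again forces $w = 0$. The other components are determined by $i\omega w$ and vanish as well.

Since $\int_0^\infty\norm{\dot M} = \lambda(0)-\lambda_\infty$, Lemma~\ref{lm:sufficient} shows that the controlled beam comes to rest for all such $\lambda$, all initial states and all square integrable disturbances. By Corollary~\ref{cor:nonuniform}, the same beam loses this property under suitable operator-valued ageing laws of arbitrarily small total change.~$\blacktriangleleft$
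\end{ex}

\begin{ex}
Let a single actuator apply a uniform force to the string~\eqref{eq:string}, so that $Bu = (u,0)$ for $u \in \R$. With $g(y) = y$ the undisturbed closed loop is
\begin{align*}
\partial_t(\rho\,\partial_tw) = \partial_\zeta(T\partial_\zeta w)-\int_0^\pi\partial_tw(t,\xi) \d\xi, \qquad \partial_tw(t,0) = 0 = \partial_\zeta w(t,\pi).
\end{align*}
The eigenvectors of $A_0$ have first components $\sin\mu\zeta$ with $\mu \in \Z+\frac12$, and $\int_0^\pi\sin\mu\zeta \d\zeta = 1/\mu \ne 0$. Consider smooth coefficients for which $1/\rho$ and $T$ decrease to a common positive constant, with
\begin{align*}
|\partial_t(1/\rho)|,\ |\partial_tT| \le \delta(1+t)^{-\alpha}.
\end{align*}
If $\alpha > 1$, every solution comes to rest by Lemma~\ref{lm:sufficient}. If $\alpha = 1$, then for every $\delta > 0$ Theorem~\ref{thm:string} provides such coefficients and an open set of initial states that keep $99\%$ of their energy for all time.~$\blacktriangleleft$
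\end{ex}

\begin{ex}
The estimate~\eqref{eq:R} holds if $BB^*$ is uniformly positive, but it does not follow from exponential stability. Take the string~\eqref{eq:string} with $M_\infty = I$ and viscous damping on $(0,1)$, that is, $U = L^2(0,1)$ and $Bu = (u,0)$ with $u$ extended by zero. It is classical that this limit system is exponentially stable. For $0 \ne \chi \in C_c^\infty(1,\pi)$ the functions $\phi = \chi\,\e^{i\omega\zeta}(1,1)$ satisfy $q(\phi) = 0$, and $(A-i\omega)\phi$ is bounded in $\omega$. So~\eqref{eq:R} fails, and Theorem~\ref{thm:main} yields operator-valued ageing laws for which this string does not come to rest. Theorem~\ref{thm:string} does not apply here, because $B$ is not compact.~$\blacktriangleleft$
\end{ex}

\end{document}
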